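# The Largest Advantage of Quantum Machine Learning on Classically Prepared Data Is Cubic in the Random Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demonstration of quantum machine learning is easiest to check when a classical computer prepares the data. The framework of Yamasaki, Isogai, and Murao allows this, but only given a permutation that is classically one-way and quantumly invertible. We determine how much advantage remains when the only source of hardness is a random oracle. Suppose that a classical teacher spends $a$ oracle queries on the data and a quantum learner spends $q$. Then a computationally unbounded classical learner matches the quantum error, to within any fixed constant, with $O(aq^2)$ queries. Our main result is that this bound is attained for all $a$ and $q$, up to polylogarithmic factors. In particular, a teacher and a quantum learner running in time $\tilde O(T)$ can force every classical learner to make $\tilde\Omega(T^3)$ queries. For every $\varepsilon>0$, we also obtain a gap of $T$ versus $T^{3-\varepsilon}$ in training alone, under the uniform distribution, for concepts with $O(\log T)$-bit keys and polylogarithmic classical evaluation time. The quantum learners use polylogarithmically many qubits and no quantum random-access memory.

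---

*Introduction.*— A convincing demonstration of quantum machine learning (QML) needs a task that quantum learners solve, a proof that classical learners cannot, and someone to supply the data. The first provable separations in supervised learning with classical data used factoring and discrete logarithms [2,3]. Later work moved to general complexity assumptions [1,4]. In particular, Yamasaki, Isogai, and Murao [1] started from any function $f$ with values in $\mathbb F_2^D$ that is easy on average for quantum algorithms and hard for classical algorithms with advice. They showed that it yields a separation through the concepts

$$c_s(x)=f(x)\cdot s,\qquad s\in\mathbb F_2^D. \tag{1}$$

This generality does not extend to the preparation of the data. In the two-party demonstration of Ref. [1], a teacher $A$ prepares labelled samples for a learner $B$. For general $f$, the teacher also needs a quantum computer. A classical teacher, who could grade the predictions without trusting quantum hardware, is provided only when $f$ inverts a classically one-way permutation. A later construction likewise needs a special problem, one with unique and quantumly recoverable witnesses [5]. There is also evidence that examples of $\mathsf{BQP}$-complete functions cannot be generated classically [6].

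We ask how much advantage a classical teacher can produce with only a hash function, modelled as a random oracle. Grover search gives a quadratic advantage. Search problems in this model admit an exponential one [7], whereas Katz and Sela proved that breaking a pseudorandom generator admits only a polynomial one [8]. In the related ideal-cipher model, Bonnetain, Schrottenloher, and Sibleyras reached the exponent $2.5$ for recovering a key from classical data [9]. They asked whether $2.5$ is optimal and conjectured that a cubic gap is possible.

In this work, we show that the optimal exponent for learning from classically prepared data in the random oracle model is $3$. We also determine the whole trade-off between the cost of the teacher and the costs of the two learners.

*Formulation of learning tasks.*— All parties can query a uniformly random function $H$. Given a concept parameter, the teacher makes at most $a$ classical queries in total. It produces a training sample, a test input, and the test label. The learner receives the first two and predicts the third.

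The cost of a learner includes both training and evaluation. Its error is the probability of a wrong prediction, taken over $H$, the data, and its own randomness. A quantum learner may query $H$ in superposition. A classical learner is charged only for its queries, so our lower bounds are also time bounds. Appendix A gives the details.

*Optimal advantage of QML from classically prepared data.*— Our results are summarized as follows. Tildes hide factors polylogarithmic in $aq$ or in $T$, and $o(1)$ refers to the growth of these parameters.

**Theorem 1 (Optimal advantage from classically prepared data).** *In the random oracle model, the following hold.*

1. *Every $q$-query quantum learner is matched to within error $\eta$, on every concept, by a classical learner that uses the same data and $O(aq^2\eta^{-2}\log(2/\eta))$ queries.*
2. *For all $a$ and $q$, there is a task of the form (1) whose teacher runs in time $\tilde O(a)$. A quantum learner achieves error $o(1)$ with $\tilde O(q)$ queries and time $\tilde O(a+q)$. For each $s\neq0$, a classical learner needs $\tilde\Omega(aq^2)$ queries to achieve any constant error below $1/2$.*
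3. *For every $\varepsilon>0$ and large $T$, there is a concept class with $O(\log T)$-bit keys and inputs that is classically evaluatable in time $\operatorname{polylog}T$. A quantum learner recovers the key from uniform examples in time $T$, with probability $1-o(1)$. A classical learner with $T^{3-\varepsilon}$ queries and examples has error at least $1/2-o(1)$ for a random key.*

Part 1 follows the heavy-query argument of Katz and Sela [8], which builds on Refs. [10,11]. We add a tighter truncation and a minimax step, and we claim little novelty for this part. The main contribution is the matching constructions in parts 2 and 3.

Part 3 raises the key-recovery exponent $2.5$ of Ref. [9] to $3-\varepsilon$, although for a purpose-built keyed function rather than an existing cipher. A superquadratic speedup in the random oracle model is also announced in the recent preprint [12]. We have not compared its parameters with ours, and we claim no priority for superquadratic speedups as such. Our claim is the matching pair of bounds in terms of the cost of a classical teacher.

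Theorem 1 limits how far the classical protocol of Ref. [1] can be generalized. The random oracle model contains functions that are classically one-way and quantumly invertible [7]. By part 1, it contains no classically prepared task with a superpolynomial query advantage. Hence no argument that counts only oracle calls can extend that protocol from permutations to arbitrary such functions. By part 2, a cubic advantage survives with no special function at all.

*Protocol for preparing classical sample data.*— The teacher splits a secret into about $T$ shares. A classical reader must see nearly $T$ of them to learn anything, while a quantum reader needs only polylogarithmically many queries in superposition. The teacher then hides each share in a Merkle puzzle [13] with $T^2$ possible solutions, at the cost of one hash evaluation per share.

A classical learner must solve nearly $T$ puzzles at cost $T^2$ each. A quantum learner loads one puzzle in superposition with about $T$ gates and solves it with about $T$ Grover iterations. The loading takes place outside the Grover loop, so these two costs add rather than multiply.

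In part 2, each input $x$ is a list of puzzles and $f(x)$ is its secret. In part 3, a single list is written into the truth table of the concept, and its secret is the key of that concept.

*Discussion and outlook.*— In the random oracle model, each query of a classical teacher can multiply the quadratic advantage of Grover search, and nothing more is possible. A teacher with polylogarithmic total cost is therefore limited to a nearly quadratic advantage. A teacher who works as hard as the quantum learner can reach a cubic one.

These results have limits. They are theorems about a random oracle, not about a concrete hash function. The simulation in part 1 is efficient in queries but not necessarily in time. It does not cover quantum teachers, or learners who choose their examples after querying $H$. The polylogarithmic factors in parts 2 and 3 are large, and reducing them is the main obstacle to an experiment.

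## Methods

We write $[n]=\{1,\dots,n\}$. Vector norms are Euclidean and matrix norms are operator norms, unless marked otherwise. Distances between distributions are total variation distances.

*Classical simulation.*— The classical learner queries every point that the teacher has queried with conditional probability above roughly $1/q^2$. This takes $O(aq^2)$ queries. The teacher's remaining queries are too well hidden for a $q$-query quantum algorithm to notice, so the rest of the oracle can be resampled.

*Secret sharing and classical hardness.*— Our quantum reader alternates a public orthogonal matrix with matrices read from the shares, as in $k$-fold Forrelation [14]. Nearly linear classical lower bounds for that problem were proved in Refs. [15,16]. Composing Forrelation with search to exceed a quadratic gap is an idea from Ref. [17].

We need a sampler running in near-linear time, polylogarithmic overheads, and a guarantee that survives recursion. We therefore give a direct construction. The teacher propagates a vector through the circuit and renormalizes its blocks with a Lipschitz map. Every unread share erases the information passing through it, so the influence of the secret halves in each layer. Laplace noise then converts this contraction into a pointwise bound on likelihood ratios, as in differential privacy [18,19]. Finally, recursive sharing in the manner of Ref. [20] makes individual shares cheap to compute.

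## Appendices

Appendix A fixes the model and lists the known results that we use. Appendix B proves part 1 of Theorem 1. Appendix C constructs the secret-sharing scheme. Appendix D builds the data-preparation protocols and proves parts 2 and 3.

## Appendix A: Setting and definition

### 1. Learning model

The oracle $H$ is a uniformly random function from a finite set to bit strings of a fixed length. A quantum query maps $|u,v\rangle$ to $|u,v\oplus H(u)\rangle$. Time counts oracle calls, classical operations, and one- and two-qubit gates. In our constructions, oracle inputs and outputs have polylogarithmic length.

**Definition 2 (Classically prepared task).** A task consists of a finite parameter set $\Theta$ that does not depend on $H$, and a randomized classical algorithm $A$. On input $\theta\in\Theta$, the algorithm makes at most $a$ queries and outputs a pair $(z,y)$ from a finite set. A learner $B$ receives $z$, and its error is

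$$\operatorname{err}_\theta(B)=\Pr[B^H(z)\neq y].$$

In supervised learning, $z$ is the training sample together with a fresh input, and $y$ is the label of that input. A PAC learner with accuracy $\epsilon$ and confidence $\delta$ has error at most $\epsilon+\delta$, plus the failure probability of its evaluator. Conversely, a learner with error $\epsilon\delta$ gives a randomized hypothesis with accuracy $\epsilon$ and confidence $\delta$, by Markov's inequality.

### 2. Known results

**(F1) Hybrid bound [21].** Let $\Phi_j$ be the state of a $q$-query quantum algorithm just before its $j$th query to $H_0$. Changing $H_0$ on a set $X$ changes the output distribution by at most $2\sum_j\|\Pi_X\Phi_j\|$. Here $\Pi_X$ projects the query register onto $X$.

**(F2) Exact search [22].** If exactly one of $K$ items is marked, a unitary circuit finds it with certainty using $O(\sqrt K)$ Grover iterations.

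**(F3) Uniform Khintchine inequality [23, Sec. 3].** Let $x_1,\dots,x_n\in[-1,1]^n$, let $\epsilon_j$ be independent uniform signs, and let $2\le h\le n$. Write $x^J$ for the restriction of $x$ to the coordinates in $J$. For an absolute constant $C$,

$$\mathbb E\max_{|J|\le h}\Big\|\sum_j\epsilon_jx_j^J(x_j^J)^{\top}\Big\|\le C\sqrt h\,\log^2n\;\max_{|J|\le h}\Big\|\sum_jx_j^J(x_j^J)^{\top}\Big\|^{1/2}.$$

**(F4) Concentration on products of spheres [24].** Let $G$ be an $L$-Lipschitz function of any number of independent uniform unit vectors in $\mathbb R^d$, with $d\ge3$. Then

$$\Pr[G\ge\mathbb EG+t]\le e^{-(d-2)t^2/(2L^2)}.$$

## Appendix B: Upper bound on the advantage of QML

**Theorem 3 (Classical simulation).** *Let $a,q\ge1$ and $0<\eta<1$. For every task in Definition 2 and every $q$-query quantum learner $B$, there is a classical learner $B'$ with $O(aq^2\eta^{-2}\log(2/\eta))$ queries such that*

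$$\operatorname{err}_\theta(B')\le\operatorname{err}_\theta(B)+\eta\quad\text{for all }\theta\in\Theta.$$

*Proof.* We first draw $\theta$ from a fixed prior. We bound the number of queries, then the error, and finally remove the prior.

Let $V$ consist of $\theta$, the coins of $A$, and its query–answer pairs. Thus $V$ determines $(z,y)$. Let $S$ be the set of points queried by $A$, and put $\tau=(\eta/4q)^2$. The classical learner proceeds as follows.

1. Start with an empty list $E$ of query–answer pairs.
2. While some point $u$ not queried in $E$ satisfies $\Pr[u\in S\mid z,E]>\tau$, query the first such point and add it to $E$. Abort if this needs more than $\lceil2a/\tau\rceil\lceil\log_2(2/\eta)\rceil$ queries.
3. Draw a uniform function $H_0$ that agrees with $E$, and simulate $B^{H_0}(z)$.

Condition on any reachable state $(z,E)$, and let $J$ be the number of further queries when aborting is disabled. These queries are distinct. Each lies in $S$ with probability above $\tau$, given the history before it. Hence $\tau\,\mathbb E[J\mid z,E]\le a$. By Markov's inequality, each block of $\lceil2a/\tau\rceil$ queries finishes the loop with conditional probability at least $1/2$. The learner therefore aborts with probability at most $\eta/2$.

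Now condition on a state $(z,E)$ in which the loop has finished. Given $V$ as well, $H$ is uniform among the functions that agree with both $V$ and $E$. This is because both parties are classical, so their runs depend only on the values they have read.

We may therefore generate $(V,H)$ by drawing $V$ from its conditional law, drawing $H_0$ independently as in step 3, and overwriting $H_0$ with the pairs in $V$. The overwritten set $X$ of points outside $E$ is independent of $H_0$, and it contains each fixed point with probability at most $\tau$. Thus $\mathbb E\|\Pi_X\Phi_j\|^2\le\tau$ for every $j$. By (F1), replacing $H$ with $H_0$ changes the error by at most $2q\sqrt\tau=\eta/2$.

We have shown that, for every prior, some mixture of deterministic strategies within the query budget has average excess error at most $\eta$. There are finitely many such strategies and finitely many $\theta$. The minimax theorem gives one mixture whose excess error is at most $\eta$ for every $\theta$. ∎

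## Appendix C: Secret sharing with fast quantum reconstruction

Throughout, $\lambda$ is a sufficiently large integer, $\gamma=2^{-2\lambda}$, and $n$ is a power of two with $\lambda^2\le n\le2^{\lambda/2}$.

### 1. The basic scheme

**Lemma 4 (A fast matrix with small submatrices).** *Let $F$ be the normalized $n\times n$ Walsh–Hadamard matrix. Let $\sigma=\lfloor c_0n/\log^4n\rfloor$ for a small absolute constant $c_0>0$. For at least $99\%$ of the diagonal sign matrices $Z$, the orthogonal matrix $W=FZF$ satisfies*

$$\|W_{I,J}\|\le\tfrac14\quad\text{whenever }|I|,|J|\le\sigma. \tag{2}$$

*Proof.* Apply (F3) with $h=2\sigma$ to the rows $x_j$ of $\sqrt nF$. They satisfy $\sum_jx_jx_j^\top=n\,\mathrm{Id}$ and $\sum_jZ_{jj}x_jx_j^\top=nW$. Hence

$$\mathbb E\max_{|J|\le2\sigma}\|W_{J,J}\|\le C\sqrt{2\sigma/n}\,\log^2n\le\tfrac1{400}.$$

Markov's inequality completes the proof, since $W_{I,J}$ is a submatrix of $W_{I\cup J,I\cup J}$. ∎

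We fix one such $Z$ as a public constant. Note that $\sigma\ge4\lambda$.

**Lemma 5 (Basic sharing).** *There is an absolute integer constant $c$ such that, with $\ell=\lambda^c$, we have $\sigma\ge n/\ell$, and there are distributions $\mathsf{Sh}(0),\mathsf{Sh}(1)$ on $\{0,1\}^{n\ell}$ with the following properties.*

*(a) Every event depending on at most $\sigma$ coordinates has probabilities within a factor $e^\gamma$ under the two distributions.*

*(b) There is a quantum circuit with at most $\ell$ queries to a string $u$, $\ell$ qubits, and $n\ell$ gates. With probability at least $1-\gamma$ over $u\sim\mathsf{Sh}(b)$, it implements $|v\rangle|0\rangle\mapsto|v\oplus b\rangle|0\rangle$ to within norm $\gamma$.*

*(c) A classical algorithm running in time $n\ell$ samples $\mathsf{Sh}(b)$ to within distance $\gamma$.*

*Proof.* We describe the construction, and then prove privacy, reconstruction, and the sampling bound in turn.

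**Construction.** Put $k=4\lambda$, and let $d$ be the least power of two with $d\ge100k^2$. For $v=(v',v_d)\in\mathbb R^{d-1}\times\mathbb R$, define the unit vector

$$g(v)=\frac{(2v',\ \|v'\|^2-1)}{1+\|v'\|^2}.$$

This is the inverse stereographic projection of $v'$. Direct calculation gives

$$\|g(v)-g(w)\|=\frac{2\|v'-w'\|}{\sqrt{(1+\|v'\|^2)(1+\|w'\|^2)}}\le2\|v-w\|. \tag{3}$$

Also, $g(v)-(v',0)=\frac{1-\|v'\|^2}{1+\|v'\|^2}(v',-1)$, and so

$$\|g(v)-v\|\le\big|1-\|v\|^2\big|+v_d^2+|v_d|. \tag{4}$$

We view a vector $\psi\in(\mathbb R^d)^n$ as $n$ blocks. The matrix $W$ acts by $(W\psi)_i=\sum_jW_{ij}\psi_j$, and $g$ acts on each block.

To share a bit $b$, draw independent Haar-random orthogonal $d\times d$ matrices $U_{t,i}$ for $t\in[k]$ and $i\in[n]$. Set

$$\psi_{1,i}=(-1)^bU_{1,i}e_1,\qquad\psi_{t,i}=U_{t,i}\,g\big((W\psi_{t-1})_i\big),\qquad\omega=\psi_k+\zeta. \tag{5}$$

Here $2\le t\le k$, and $\zeta$ has independent coordinates with density proportional to $e^{-nd|x|}$. The share string lists the entries of all $U_{t,i}$ and of $\omega$, clipped to $[-2,2]$ and rounded to multiples of $2^{-\lambda}$. It has $n\operatorname{poly}(\lambda)$ bits, and we pad it with zeros to length $n\ell$.

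For a fixed set $R\subseteq[k]\times[n]$, define

$$\xi_R=\big((U_{t,i})_{(t,i)\in R},\ (\psi_{t,i})_{(t,i)\notin R}\big).$$

Given the earlier layers, each matrix in layer $t$ is applied to a fixed unit vector. Therefore the components of $\xi_R$ are independent Haar matrices and uniform unit vectors, *for either value of $b$*. Taking $R=\emptyset$ shows that all $\psi_{t,i}$ are independent uniform unit vectors.

**Privacy.** Any $\sigma$ coordinates of the share string are determined by $\omega$ and the matrices indexed by some set $R$ with $|R|\le\sigma$. Let $R_t=\{i:(t,i)\in R\}$.

Fix any value of $\xi_R$. For each $b$, the recursion (5) at the positions in $R$ then determines vectors $\psi_t^b$. The difference $\Delta_t=\psi^0_t-\psi^1_t$ is supported on the blocks in $R_t$, and $\|\Delta_1\|\le2\sqrt n$. By (2) and (3),

$$\|\Delta_t\|\le2\,\|W_{R_t,R_{t-1}}\|\,\|\Delta_{t-1}\|\le\tfrac12\|\Delta_{t-1}\|.$$

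Hence $\|\Delta_k\|_1\le\sqrt{nd}\,\|\Delta_k\|\le4n\sqrt d\,2^{-k}$. Given $\xi_R$, the logarithm of the ratio between the two densities of $\omega$ is everywhere bounded in absolute value by

$$nd\,\|\Delta_k\|_1\le4n^2d^{3/2}2^{-k}\le4d^{3/2}2^{-3\lambda}\le\gamma.$$

The law of $\xi_R$ does not depend on $b$, so integrating over it proves (a).

**Reconstruction.** Let $U_t=\bigoplus_iU_{t,i}$, and define

$$\phi=U_kW\cdots U_2W\,U_1(e_1,\dots,e_1).$$

All these matrices are orthogonal. Telescoping (5) therefore gives

$$\|\psi_k-(-1)^b\phi\|\le\sum_{t=1}^{k-1}G(\psi_t),\qquad G(\psi)=\|g(W\psi)-W\psi\|. \tag{6}$$

Consider one block $v=\sum_jW_{ij}\psi_{t,j}$. The vectors $\psi_{t,j}$ are independent and uniform, and $\sum_jW_{ij}^2=1$. Consequently,

$$\mathbb Ev_d^2=\frac1d,\qquad\mathbb Ev_d^4\le\frac3{d^2},\qquad\mathbb E(1-\|v\|^2)^2=\frac2d\sum_{j\ne j'}W_{ij}^2W_{ij'}^2\le\frac2d.$$

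By (4), we get $\mathbb E\|g(v)-v\|^2\le16/d$, and so $\mathbb EG(\psi_t)\le4\sqrt{n/d}$. The function $G$ is $3$-Lipschitz by (3). Thus (F4) gives $G(\psi_t)\le5\sqrt{n/d}$, except with probability $e^{-n/36}$. Also, every coordinate of $\zeta$ has magnitude at most $1/d$, except with probability $nde^{-n}$. Since $n\ge\lambda^2$, all these bounds hold together with probability at least $1-\gamma$.

Assume that they hold, and let $\hat\omega_i=\omega_i/\|\omega_i\|$. Then $\|\hat\omega_i-\psi_{k,i}\|\le2\|\zeta_i\|\le2/\sqrt d$. Together with (6), this yields

$$\|\hat\omega-(-1)^b\phi\|\le5k\sqrt{n/d}\le\tfrac12\sqrt n.$$

Both $\hat\omega$ and $\phi$ have norm $\sqrt n$, so $(-1)^b\langle\hat\omega,\phi\rangle/n\ge7/8$. A Hadamard test between the two normalized states returns $b$ with probability at least $15/16$.

We prepare these states on registers $|i\rangle|j\rangle$ with $i\in[n]$ and $j\in[d]$. Applying $W$ takes Hadamard gates and a lookup of $Z_{ii}$, which costs $n\operatorname{poly}(\lambda)$ gates.

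To apply $U_t$, we query the rounded entries of $U_{t,i}$ with $i$ in superposition. We reversibly compute a decomposition into Givens rotations and signs, apply it to the second register, and uncompute. This costs $\operatorname{poly}(\lambda)$ queries and gates and has error $\operatorname{poly}(d)2^{-\lambda}$. The blocks $\hat\omega_i$ are prepared in the same way.

The implemented test therefore succeeds with probability at least $0.9$. Running $O(\lambda)$ copies coherently, copying out the majority, and uncomputing proves (b).

**Sampling.** Generate each Haar matrix by orthonormalizing a Gaussian matrix. Evaluate (5) with the fast Walsh–Hadamard transform, using $O(\lambda)$-bit arithmetic. By (3), numerical errors grow by at most $2^{O(\lambda)}$ over the $k$ layers.

Thus, for any constant $C'$, time $n\operatorname{poly}(\lambda)$ suffices to approximate all entries of an exact sample to within $2^{-C'\lambda}$, except with probability $\gamma/2$. The exception covers very large random draws and ill-conditioned Gaussian matrices.

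Each exact entry has a density bounded by $nd$, and the rounding rule has $O(2^\lambda)$ breakpoints. For large $C'$, a union bound shows that all approximations round to the same values as the exact entries, except with a further probability $\gamma/2$. This proves (c), once $c$ is chosen to dominate all the polynomials above. ∎

### 2. Recursive sharing

Let $r\ge1$ satisfy

$$m:=(n\ell)^r\le2^{\lambda/2}. \tag{7}$$

Place a bit $b$ at the root of a tree of depth $r$ and degree $n\ell$. Each internal node independently shares its bit among its children, using $\mathsf{Sh}$. Let $\mathsf{Sh}_r(b)$ be the law of the $m$ leaves.

**Lemma 6 (Recursive sharing).**

*(a) Every assignment to at most $\sigma^r$ leaves has probabilities within a factor $\exp(2^{-\lambda})$ under $\mathsf{Sh}_r(0)$ and $\mathsf{Sh}_r(1)$.*

*(b) There is a quantum circuit with at most $\ell^r$ leaf queries, $r\ell$ qubits, and $2n\ell^r$ gates. With probability at least $1-2^{-\lambda}$ over the leaves, it outputs $b$ with error at most $2^{-\lambda}$.*

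*(c) Using the sampler of Lemma 5(c) at every node changes the law of the leaves by at most $2^{-\lambda}$.*

*Proof.* For (a), put $\gamma_0=0$ and $\gamma_h=\gamma+2n\ell\,\gamma_{h-1}$. We show by induction that, in a tree of depth $h$, any assignment $x$ to fewer than $(\sigma+1)^h$ leaves has probabilities within a factor $e^{\gamma_h}$. For $h=0$, the assignment is empty.

For $h\ge1$, let $x_j$ be the part of $x$ below child $j$. With $P^{(h)}_b$ denoting probability under $\mathsf{Sh}_h(b)$, we have

$$P_b^{(h)}(x)=\mathbb E_{u\sim\mathsf{Sh}(b)}\prod_jP^{(h-1)}_{u_j}(x_j).$$

Call $j$ heavy if $x_j$ assigns at least $(\sigma+1)^{h-1}$ leaves. There are at most $\sigma$ heavy children. For every other child, replace $u_j$ by $0$ in the product. By induction, this changes the expectation by a factor of at most $e^{n\ell\gamma_{h-1}}$.

What remains is the expectation of a nonnegative function of at most $\sigma$ coordinates of $u$. By Lemma 5(a), it changes by a factor of at most $e^\gamma$ when $b$ is flipped. This completes the induction. Finally, $\gamma_r\le(2n\ell)^r\gamma\le m^2\gamma\le2^{-\lambda}$.

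For (b), the tree has fewer than $m$ internal nodes. The good event of Lemma 5(b) thus holds at all of them, except with probability $m\gamma$. Answer each query of the basic circuit by running the same circuit one level lower, with the address of the child in superposition. There are at most $2\ell^{r-1}$ invocations. Each contributes $n\ell$ gates and norm error at most $\gamma$, and these errors add.

Part (c) is a union bound over the internal nodes. ∎

## Appendix D: Data-preparation protocols attaining the bound

### 1. Locking a secret

Assume (7). Let $K$ be a power of two with $2\le K\le2^{\lambda/2}$, and let $H$ have $(2\lambda+1)$-bit outputs. The teacher locks a secret $\kappa\in\{0,1\}^D$, with $D\le\lambda$, as follows.

1. Share each bit of $\kappa$ independently by the recursive sampler. Let $u\in\{0,1\}^{Dm}$ list all the leaves.
2. For each $j\in[Dm]$, draw a uniform $w_j\in[K]$ and set $p_j=H(j,w_j)\oplus(0^{2\lambda},u_j)$.
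3. Output $p=(p_j)_j$.

**Lemma 7 (Lock).** *For every secret $\kappa$, the following hold.*

*(a) The list $p$ is computable classically in time $m\operatorname{poly}(\lambda)$. Given $\kappa$ and random access to the coins, any single $p_j$ is computable in time $n\operatorname{poly}(\lambda)$.*

*(b) Given $p$, a quantum algorithm outputs $\kappa$ with probability $1-O(\lambda2^{-\lambda})$. It uses $\ell^r\sqrt K\operatorname{poly}(\lambda)$ queries, time $\ell^r(m+\sqrt K)\operatorname{poly}(\lambda)$, and $\operatorname{poly}(\lambda)$ qubits.*

*(c) Consider a classical algorithm that receives $p$ and makes $t\le K\sigma^r/8$ queries. Its views for any two secrets are within distance $O(\lambda2^{-\lambda})$.*

*Proof.* For (a), each tree has $O(m/(n\ell))$ internal nodes, and each node costs time $n\ell$. A single leaf requires running the sampler only at its $r\le\lambda$ ancestors.

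For (b), consider the first $2\lambda$ bits of $p_j$. Except with probability $DmK2^{-2\lambda}\le\lambda2^{-\lambda}$, for every $j$ the value $w_j$ is the only $w$ for which $H(j,w)$ starts with these bits. In that case, we implement a query to $u_j$, with $j$ in superposition, in three steps.

1. Load $p_j$ by running through the classical list and applying gates controlled on the value of $j$. This takes $m\operatorname{poly}(\lambda)$ gates.
2. Find $w_j$ by (F2). Each Grover iteration uses only the loaded $p_j$, a constant number of queries, and $\operatorname{poly}(\lambda)$ gates.
3. Add the last bit of $p_j\oplus H(j,w_j)$ to the answer register, and uncompute.

Applying Lemma 6(b,c) to each of the $D$ trees gives (b).

For (c), Lemma 6(c) lets us assume that $u$ is drawn from the exact distributions. We generate the experiment in a different order. Draw $u$, and independently draw uniform $p$, uniform $w=(w_j)_j$, and a uniform function $H_0$. Let $H$ equal $H_0$, except that

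$$H(j,w_j)=p_j\oplus(0^{2\lambda},u_j).$$

This gives the correct joint law. Call a query to $(j,w_j)$ a *hit*. We may assume that no query is repeated.

Condition on $u$, $p$, $H_0$, the coins of the algorithm, and which earlier queries were hits. These determine the next query. If an index $j$ has not yet been hit, then $w_j$ is uniform among its untried values. Each of the first $K/2$ queries to an index is therefore a hit with conditional probability at most $2/K$.

The number of such early hits is dominated by a binomial variable of mean $2t/K\le\sigma^r/4$. In addition, at most $2t/K\le\sigma^r/4$ indices receive more than $K/2$ queries. By the Chernoff bound, the total number of hits exceeds $\sigma^r$ with probability at most $e^{-\sigma^r/4}\le2^{-\lambda}$.

Stop the experiment just before it would exceed $\sigma^r$ hits. Fix $p$, $w$, $H_0$, and the coins, all of which are independent of $u$. The stopped experiment is then a decision tree of depth at most $\sigma^r$ in the bits of $u$. Reaching a given outcome means that $u$ satisfies a fixed assignment to at most $\sigma^r$ coordinates.

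By Lemma 6(a) and the independence of the $D$ sharing trees, changing the secret changes the probability of each outcome by a factor of at most $\exp(D2^{-\lambda})$. The stopped views are thus within distance $D2^{-\lambda}$, which proves (c). ∎

### 2. Optimal trade-off for linear concepts over a feature map

Given positive integers $a$ and $q$ with $aq$ large, put $\lambda=\lceil10\log_2(aq)\rceil$ and $r=1$. Let $n$ be the least power of two with $n\ge\max(a,\lambda^2)$, and let $K$ be the least power of two with $K\ge\max(q^2,2)$. These choices satisfy the conditions of Lemma 7. Fix any $D$ with $1\le D\le\lambda$.

An input is a pair $x=(\rho,p)$. The teacher draws $\rho\in\{0,1\}^\lambda$ and $\kappa\in\mathbb F_2^D$ uniformly. It locks $\kappa$ using the oracle $H(\rho,\cdot)$ and labels $x$ by $\kappa\cdot s$. The input distribution does not depend on $s$.

Define the feature map $f^H(x)$ to be the most likely output of the algorithm in Lemma 7(b), breaking ties lexicographically. By Markov's inequality, $f^H(x)=\kappa$ except with probability $O(\lambda2^{-\lambda})$. Outside this event, the teacher's label is the value of the concept $c_s$ in (1).

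**Theorem 8 (Optimal trade-off).** *For this task, the teacher prepares $D+\lambda$ examples and a test point in time $\tilde O(a)$. From them, a quantum learner achieves error $o(1)$ for every $s$, using $\tilde O(q)$ queries, time $\tilde O(a+q)$, and $\operatorname{polylog}(aq)$ qubits. For every $s\ne0$, any classical learner with at most $(aq)^5$ examples and $aq^2/(8\ell)$ queries has error at least $1/2-o(1)$.*

*Proof.* The cost of the teacher follows from Lemma 7(a).

The quantum learner is the algorithm of Ref. [1]. It computes the features by Lemma 7(b), solves for $s$ by Gaussian elimination, and computes the feature of the test input. The $D+\lambda$ uniform secrets span $\mathbb F_2^D$ except with probability $2^{-\lambda}$. The total failure probability is therefore $O(\lambda^22^{-\lambda})$. The resource bounds are those of Lemma 7(b), multiplied by $O(\lambda)$.

For the classical bound, the string $\rho$ of the test input differs from those of all training inputs, except with probability $(aq)^52^{-\lambda}=o(1)$. In that case, the training sample and the rest of the oracle are independent of the test secret, the coins of its lock, and $H(\rho,\cdot)$. We may treat them as coins of the learner.

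Since $aq^2/(8\ell)\le K\sigma/8$, Lemma 7(c) shows that the view of the learner is within $o(1)$ of a distribution independent of the test secret $\kappa$. For $s\neq0$, the label $\kappa\cdot s$ is a uniform bit. Hence the error is at least $1/2-o(1)$. ∎

### 3. Nearly cubic advantage in training with short keys

Fix $0<\varepsilon<1$ and put $\delta=\varepsilon/9$. For large $T$, choose the parameters as follows:

- $\lambda=D=\lceil10\log_2T\rceil$;
- $n$ is the least power of two with $n\ge\ell^{1/\delta}$;
- $r$ is the largest integer with $n^r\le T^{1-3\delta}$;
- $K$ is the largest power of two with $K\le T^{2-4\delta}$.

Then $n=\operatorname{polylog}T$, and

$$\ell^r\le T^\delta,\qquad m,\sqrt K\le T^{1-2\delta},\qquad\frac{K\sigma^r}8\ge\frac{T^{3-8\delta}}{16n}\ge T^{3-\varepsilon}. \tag{8}$$

In particular, the conditions of Lemma 7 hold.

We split the domain of $H$ into three parts by a prefix in $\{0,1,2\}$. For a key $\kappa\in\{0,1\}^\lambda$, let $p^\kappa$ be the lock of $\kappa$ under the oracle $H(0,\cdot)$, with its coins read from $H(1,\kappa,\cdot)$. Each tree node and each puzzle reads its coins from separate addresses. Pad $p^\kappa$ with zeros to the next power-of-two length $P=m\operatorname{poly}(\lambda)$.

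An input is a pair $x=(e,j)$ with $e\in\{0,1\}^{\lceil\log_2\lambda\rceil}$ and $0\le j<2^\lambda$. Define

$$c_\kappa(e,j)=\begin{cases}\text{bit number }(j\bmod P)\text{ of }p^\kappa,&e=0,\\[2pt]\text{the first bit of }H(2,\kappa,e,j),&e\ne0.\end{cases} \tag{9}$$

The target distribution is uniform.

**Theorem 9 (Advantage in training).** *Given $\kappa$, the concept (9) is classically evaluatable in time $\operatorname{polylog}T$, where the degree depends on $\varepsilon$. For every $\kappa$, a quantum learner recovers $\kappa$ from uniform examples with probability $1-o(1)$, using $\operatorname{polylog}T$ qubits. The teacher and this learner both run in time at most $T$.*

*Any classical learner with at most $T^{3-\varepsilon}$ oracle queries and $T^{3-\varepsilon}$ examples has error at least $1/2-o(1)$ for a uniform $\kappa$. This holds even if it chooses its examples adaptively before seeing the test input.*

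*Proof.* We first treat evaluation and quantum learning, and then classical hardness.

The evaluation bound follows from Lemma 7(a). A uniform example reveals any fixed bit of $p^\kappa$ with probability at least $1/(2\lambda P)$. Hence $4\lambda^2P$ examples reveal all of $p^\kappa$, except with probability $Pe^{-2\lambda}=o(1)$.

For each fixed $\kappa$, the coins $H(1,\kappa,\cdot)$ are uniform and independent of $H(0,\cdot)$. Thus Lemma 7(b) recovers $\kappa$. By (8), both the teacher and the learner take time at most $T^{1-\delta}\operatorname{polylog}T\le T$. The learned key is then used for purely classical prediction.

For the lower bound, give the classical learner all of $p^\kappa$ for free. Consider an ideal experiment in which the coins of the lock and the labels for $e\ne0$ come from fresh random functions $G_1$ and $G_2$, independent of $H$. Overwriting $H(1,\kappa,\cdot)$ with $G_1$ and $H(2,\kappa,\cdot)$ with $G_2$ recovers the real experiment. The two experiments therefore agree until the learner queries a point with prefix $(1,\kappa)$ or $(2,\kappa)$.

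In the ideal experiment, the view of the learner depends on $\kappa$ only through the lock. By (8) and Lemma 7(c), this view is within $O(\lambda2^{-\lambda})$ of the view obtained by locking $0^\lambda$. The latter view is independent of $\kappa$. The probability of a query with one of the two prefixes is thus at most

$$T^{3-\varepsilon}2^{-\lambda}+O(\lambda2^{-\lambda})=o(1).$$

Finally, in the ideal experiment the test label is a fresh uniform bit, unless $e=0$ or the test input already appeared as an example. These events have total probability at most $1/\lambda+T^{3-\varepsilon}2^{-\lambda}=o(1)$. The error in the real experiment is therefore at least $1/2-o(1)$. ∎

Theorems 3, 8, and 9 together prove Theorem 1.
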